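# Image denoising near smooth edges: beyond the rate $n^{-2/3}$ on a regular grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image is observed with Gaussian noise on a regular grid of $n$ pixels. Near a given pixel it has two grey levels with fixed contrast, separated by an edge of Hölder smoothness $\gamma$. For $1<\gamma\le2$, Polzehl and Spokoiny (2003) recover the value at this pixel if its distance from the edge is at least of order $(\log n/n)^{\gamma/(\gamma+1)}$. The best exponent is therefore $2/3$. For every known Hölder class with $\gamma>2$ we reduce the distance to $n^{-9\gamma/(13\gamma+1)+\eta}$, with any $\eta>0$, uniformly in the position and orientation of the edge. The estimation error is of order $n^{-1/2}$. The gain necessarily entails a loss at smoothness two, and we determine this loss up to a factor $\log n$ in the range of exponents reached. We also prove that for $\gamma>2$ the random design rate $n^{-\gamma/(\gamma+1)}$ is unattainable on the grid, even up to a power of $\log n$. The exact minimax exponent for $\gamma>2$ remains open.

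*Key words and phrases.* Edge estimation, gridded design, pointwise adaptation, lattice points near curves.

## 1. Introduction

The hardest pixels to restore in a noisy image are those close to an edge. An estimator can be judged by its *band of insensitivity*, which is the distance from the edge beyond which it recovers the value of a pixel. For a smooth edge this distance can be much smaller than the grid step, because remote pixels carry information about the position of the edge.

Korostelev and Tsybakov (1993) showed that, under a random or jittered design, an edge of any smoothness $\gamma$ can be located with accuracy $(\log n/n)^{\gamma/(\gamma+1)}$. For further results under global losses, see Mammen and Tsybakov (1995), Li and Ghosal (2017) and Kim and Ohn (2026). On a regular grid the problem becomes arithmetic, since a thin strip of large area may contain no pixel. Hall and Raimondo (1997, 1998) analysed local linear edge estimators in this setting. The wedgelets of Donoho (1999) also use straight edges.

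The best pointwise result known to us that holds uniformly over edges on a fixed grid is due to Polzehl and Spokoiny (2003), referred to below as PS. Building on Lepski (1990) and Spokoiny (1998), they average over the largest window that passes a test of homogeneity. Their oracle theorem (Theorem 3.1) and its application to edges (Theorem 4.2) give the band $(\log n/n)^{\gamma/(\gamma+1)}$ for $1<\gamma\le2$. Their error bound there is $n^{-(\gamma-1)/(2\gamma+2)}$ up to logarithms. The argument rests on rational approximation of the slope, and it gains nothing from smoothness above two.

This paper treats $\gamma>2$. For an image with two grey levels near the pixel and a fixed signal-to-noise ratio, the results are as follows.

1. For a known Hölder class with $\gamma>2$, the band $n^{-9\gamma/(13\gamma+1)+\eta}$ is attainable, with estimation error of order $n^{-1/2}$. The exponent $9\gamma/(13\gamma+1)$ exceeds $2/3$. No Diophantine condition or lower bound on the curvature is needed.
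2. Let $\psi=n^{-u}$ with $2/3<u<9\gamma/(13\gamma+1)$. Among estimators with band $\psi$ at smoothness $\gamma$, the best band at smoothness two is $1/(n\sqrt\psi)$, up to a factor $\log n$.
3. For $\gamma>2$, no estimator has band $n^{-\gamma/(\gamma+1)}\exp(c\log n/\log\log n)$, for some $c>0$.

Two steps go beyond PS. The first is an oracle theorem for *pairs* of windows, one on each side of a candidate edge. The second is a bound for lattice points near a polynomial arc through a lattice point. Its proof combines the tangent argument of Bambah and Chowla (1947), used in a rational direction as is customary in lattice point theory [Huxley (1996)], with a theorem of Schmidt (1977) and Baker (1982) on fractional parts of quadratics.

We work in the model
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,$$
with fixed design points $X_i$ and independent $\mathcal N(0,\sigma^2)$ errors, where $\sigma$ is known. The target is the value of the piecewise constant function $f$ at a design point $x^0$.

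Section 2 describes the procedure and Section 3 gives the oracle result. Section 4 contains the main theorem and the lower bounds. Section 5 lists open questions, and the proofs are in Section 6.

## 2. Estimation procedure

We identify a set with the design points it contains. Let $N_S$ be the number of these points in $S$, and let $\hat f_S$ be the mean of the observations over $S$.

Fix an integer $K\ge1$ and $\alpha\in(0,1)$. The procedure uses two collections of sets.

* A finite family $\mathcal U$ of pairs $(U,W)$ of *windows*, with $N_U\ge K$ and either $W=\varnothing$ or $N_W\ge K$. A pair expresses the hypothesis that $U$ lies in the region of $x^0$ and $W$ in another region.
* *Blocks* $B_1,\dots,B_M$, each with at least $N_B\ge K$ points, together with an integer $r\ge 0$ such that $2r+1\le M$.

Let $\mathcal V$ consist of the nonempty intersections of two windows, not necessarily distinct. Put
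$$t=\sqrt{2\log\big((\#\mathcal V+M)/\alpha\big)},\qquad \rho=\sigma t/\sqrt K .$$
A nonempty window $S$ is called *homogeneous* if
$$|\hat f_V-\hat f_S|\le 2\sigma tN_V^{-1/2}\qquad\text{for all }V\in\mathcal V,\ V\subseteq S .$$
A pair $(U,\varnothing)$ is *accepted* if $U$ is homogeneous. A pair with $W\neq\varnothing$ is accepted if both windows are homogeneous and $|\hat f_U-\hat f_W|>6\rho$.

Choose an accepted pair $(\widehat U,\widehat W)$ with the largest $N_U$, and define the pilot estimate $\tilde f=\hat f_{\widehat U}$. If no pair is accepted, set $\tilde f=0$. The estimator $\hat f(x^0)$ is the median of the $2r+1$ block means closest to $\tilde f$. Ties are broken by a fixed rule.

The homogeneity test and the choice of the largest window follow PS. The second window and the median step are added here.

## 3. An "oracle" result

Let $a=f(x^0)$ and $A=\{f=a\}$. A pair $(U^*,W^*)\in\mathcal U$ is *ideal* if $U^*\subseteq A$ and either $W^*$ is empty or $f$ is a constant different from $a$ on $W^*$. We use two conditions.

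**(U)** There is an ideal pair such that every $(U,W)\in\mathcal U$ with $N_U\ge N_{U^*}$ satisfies
$$N_{U\cap U^*}\ge K\qquad\text{or}\qquad \min\{N_{U\cap W^*},\,N_{W\cap W^*}\}\ge K .$$

**(B)** At least $2r+1$ blocks lie in $A$, and $f$ is nonconstant on at most $r$ blocks.

**THEOREM 3.1.** *Assume* (U) *and* (B)*, and suppose that $|f-a|>8\sigma t/\sqrt K$ outside $A$. Then*
$$\mathbf P_f\Big(|\hat f(x^0)-f(x^0)|>\sigma\sqrt{2\log(M/\alpha)/N_B}\Big)\le2\alpha .$$

**DISCUSSION.** When every $W$ is empty, (U) is the overlap condition (U.2) of PS. The second alternative in (U) is needed for curved edges. Two curves on opposite sides of $x^0$ may cross close to $x^0$, so that the windows containing $x^0$ hardly overlap. The conflict between the curves then shows in the two outer windows.

Condition (B) takes the place of their condition (U.3). Their error bound is of order $\sigma tN_{U^*}^{-1/2}$. The bound above involves neither $t$ nor the size of the ideal window.

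## 4. Two-dimensional images with gridded design

The design is now the grid of step $\delta=n^{-1/2}$ in the unit square. We move the origin to $x^0$, so that the grid is part of $\delta\mathbb Z^2$, and write $Q_\ell=[-\ell,\ell]^2$. Fix $\varepsilon\in(0,1/2]$ such that $Q_\varepsilon$ lies in the image.

For $\gamma>1$ let $k=\lceil\gamma\rceil-1$. The class $\Sigma(\gamma,P)$ consists of the functions $g$ on $[-\varepsilon,\varepsilon]$ with
$$|g'|\le2,\qquad |g^{(j)}|\le P\ \ (2\le j\le k),\qquad |g^{(k)}(s)-g^{(k)}(s')|\le P|s-s'|^{\gamma-k}.$$
An image belongs to $\mathcal F_b(\gamma,P,\psi)$ if, after a rotation by a multiple of $90^\circ$, its restriction to $Q_\varepsilon$ has the form
$$f(x)=\begin{cases}a,&x_2<g(x_1),\\ a',&x_2>g(x_1),\end{cases}\qquad g\in\Sigma(\gamma,P),\quad g(0)\ge\psi,\quad |a-a'|\ge b .$$
Either value is allowed on the edge itself. An estimator *has band* $\psi=\psi_n$ over $\Sigma(\gamma,P)$ if, for the given fixed $b$ and $\sigma$, it is consistent for $f(x^0)$ uniformly over $\mathcal F_b(\gamma,P,\psi)$.

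### 4.1. The set of windows

Fix $\gamma>2$, $P>0$ and $\eta\in(0,1)$. Choose $K$ and the target band $\psi$ so that
$$1\le K\le n^{1/6},\qquad n^{\eta}(K/n)^{9\gamma/(13\gamma+1)}\le\psi\le(K/n)^{2/3}. \tag{4.1}$$
The range for $\psi$ is nonempty when $\eta$ is small in terms of $\gamma$. Put
$$H=(K/n)^{9/(13\gamma+1)},\qquad H_0=\frac H{\log n},\qquad H_1=\frac{\sqrt{\psi/(P+3)}}{2k+2},\qquad \tau=n^{\eta/2}H^\gamma .$$
The family $\mathcal U$ contains pairs of three kinds.

*Curved pairs.* Let $\mathcal P$ be the set of polynomials $p(x_1,x_2)$ of degree at most $k$, with coefficients in $n^{-1}\mathbb Z\cap[-P-3,P+3]$, such that $|\nabla p(0)|\ge1/2$ and $\psi/2\le p(0)\le4H_0$. For each $p\in\mathcal P$ include the pair
$$U_p=\{x\in Q_H:p(x)\ge\tau\},\qquad W_p=\{x\in Q_H:p(x)\le-\tau\}.$$

*A square.* Include $(Q_{H_0},\varnothing)$.

*Wedges.* Include $(U_{\ell,e},\varnothing)$, where
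$$U_{\ell,e}=\{x\in Q_\ell:e\cdot x\ge-3K/(n\ell)\}.$$
Here $e$ runs over $4n$ equally spaced unit vectors, and $\ell$ runs over the numbers $2^j\delta$ in $[\sqrt{6K/n},H_1]$. These are a version of the windows of PS.

The blocks are the closed squares obtained by dividing $Q_\varepsilon$ into $136\times136$ equal parts, and $r=544$.

### 4.2. Accuracy of estimation near an edge

The following theorem is the main result.

**THEOREM 4.1.** *Fix $\gamma>2$, $P$, $\eta$ and $\varepsilon$ as above, and also $\beta\in(1,2]$ and $P'>0$. There are $C$ and $n_0$, depending only on these numbers, and an absolute constant $C_0$ with the following property. Let $n\ge n_0$, let* (4.1) *hold, and suppose that*
$$1/n\le\alpha<1/2,\qquad b\ge C\sigma\sqrt{(\log n)/K}.$$
*Then the estimator, which does not depend on $\beta$ or $P'$, satisfies*
$$\mathbf P_f\Big(|\hat f(x^0)-f(x^0)|>\frac{C_0\sigma}{\varepsilon}\sqrt{\frac{\log(1/\alpha)}n}\Big)\le2\alpha$$
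*in each of the following cases:*

(a) *$f\in\mathcal F_b(\gamma,P,\psi)$;*

(b) *$f\in\mathcal F_b(\beta,P',\psi')$, where $\psi'=C\max\big\{(K/n)^{\beta/(\beta+1)},\ K/(n\sqrt\psi)\big\}$.*

**DISCUSSION.** For fixed $b/\sigma$, take $K$ of order $\log n$. At the upper end of (4.1), part (b) gives the band of Theorem 4.2 of PS, adaptively in $\beta$ and $P'$. The error bound improves from at best $n^{-1/6}$, up to logarithms, to $n^{-1/2}$.

At the lower end of (4.1), part (a) gives any exponent below
$$\frac{9\gamma}{13\gamma+1}=\frac23+\frac{\gamma-2}{3(13\gamma+1)} .$$
The estimator does not use the grey levels, the orientation of the edge or the side on which $x^0$ lies.

Part (a) rests on an arithmetic statement. Let $\|y\|$ be the distance from $y$ to the nearest integer.

**PROPOSITION 4.1.** *For an integer $k\ge2$ and $\eta>0$ there is a constant $C$ with the following property. Let $h\ge C$. Let $G$ and $D$ be real polynomials of degree at most $k$ with $G(0)=0$, $D(0)=1$ and $|G''|\le\lambda$ on $[-h,h]$. Then some integer $s$ with $0<|s|\le h$ satisfies*
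$$|D(s)|\ge1/C,\qquad \|G(s)\|\le Ch^{-1}(1+\lambda h^3)^{4/13+\eta}\,|D(s)| .$$

For $D=1$, approximation by a tangent and Dirichlet's theorem give the exponent $1/3$ in place of $4/13$. That exponent corresponds to the band $n^{-2/3}$. In the application, $D$ is the normalized difference of two candidate edges, and it may have zeros.

### 4.3. Rate optimality

Call two images *twins* if they agree at every design point except $x^0$, where they differ by $b$. For twins $f_0,f_1$, the Neyman–Pearson lemma shows that every estimator $\check f$ satisfies
$$\sum_{j=0,1}\mathbf P_{f_j}\big(|\check f-f_j(x^0)|\ge b/2\big)\ge2\Phi\big(-b/(2\sigma)\big),$$
where $\Phi$ is the standard normal distribution function. The first lower bound shows that the term $K/(n\sqrt\psi)$ in Theorem 4.1 is necessary, up to the factor $K$.

**THEOREM 4.2.** *Let $\gamma>2$ and $P,b>0$. There is $c>0$ such that, for large $n$ and $n^{-1}\le\psi\le cn^{-2/3}$, there are twins*
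$$f_0\in\mathcal F_b\big(2,P,c/(n\sqrt\psi)\big),\qquad f_1\in\mathcal F_b(\gamma,P,\psi).$$
*The edge of $f_1$ is a parabola.*

Thus, for $0<2u<(\gamma-2)/(39\gamma+3)$, the band $n^{-2/3-2u}$ over $\Sigma(\gamma,P)$ forces a band of order at least $n^{-2/3+u}$ over $\Sigma(2,P)$. Theorem 4.1 attains this up to a factor $\log n$. Moreover, an estimator with the band of PS over $\Sigma(2,P)$ cannot gain any power of $n$, even on parabolas. A sharper analysis of their procedure therefore could not give Theorem 4.1(a).

For the second lower bound, define
$$L(m)=m\max_{\theta_1,\theta_2\in\mathbb R}\ \min_{y\in\mathbb Z,\ 0<|y|\le m}\|\theta_2y^2+\theta_1y\| .$$

**THEOREM 4.3.** *Let $\gamma>2$ and $P,b>0$. There is $c>0$ such that, for large $n$, the class $\mathcal F_b(\gamma,P,\psi)$ contains twins in each of the following cases:*

(a) *$\psi=c\,(L(m)/n)^{\gamma/(\gamma+1)}$, for any integer $2\le m\le n^c$;*

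(b) *$\psi=n^{-\gamma/(\gamma+1)}\exp(c\log n/\log\log n)$.*

**REMARK 4.1.** By (b), the formula $(\log n/n)^{\gamma/(\gamma+1)}$ does not extend to any $\gamma>2$. By (a), a band $n^{-\gamma/(\gamma+1)+o(1)}$ for even one $\gamma>2$ would imply $L(m)=m^{o(1)}$. This would settle a two-sided form of Heilbronn's problem on fractional parts of quadratics. The best bound known to us is $L(m)\le m^{1/2+o(1)}$.

## 5. Conclusions and outlook

On a regular grid, smoothness two is a threshold. Up to this value, one estimator attains the random design rates within logarithmic factors. Above it, the band can still be reduced by a power of $n$, but the random design rate fails and any such gain costs a power of $n$ at smoothness two.

*The exact exponent.* For $\gamma>2$ it lies between $9\gamma/(13\gamma+1)$ and $\gamma/(\gamma+1)$. We do not claim that the exponent $4/13$ in Proposition 4.1 is optimal.

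*Computation.* The procedure uses polynomially many windows. Their number and the constants are large, and a practical version would need further work.

## 6. Proofs

The letters $c$ and $C$ denote positive constants that depend only on the fixed parameters of the statement being proved. They may change from line to line. Besides Dirichlet's approximation theorem and the prime number theorem, we use two published results.

**(M)** [Minkowski and van der Corput; see Cassels (1959), Chapter III.] Let a planar lattice have covolume one. A convex set that is symmetric about the origin and has area greater than $4K$ contains $K$ distinct pairs $\pm w$ of nonzero lattice points. For compact sets, area $4K$ suffices.

**(S)** [Schmidt (1977); Baker (1982), the case of degree two.] For $\zeta>0$ there is $C$ such that, for all real $\theta_1,\theta_2$ and $X\ge1$, some integer $1\le m\le X^{2+\zeta}$ satisfies $\|\theta_2m^2+\theta_1m\|\le C/X$.

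### 6.1. Proof of Theorem 3.1

Put $\rho_B=\sigma\sqrt{2\log(M/\alpha)/N_B}\le\rho$. With probability at least $1-2\alpha$, the absolute mean of the noise is at most $\sigma tN_V^{-1/2}$ on every $V\in\mathcal V$ and at most $\rho_B$ on every block. We work on this event.

Every window on which $f$ is constant is homogeneous. If $W^*\ne\varnothing$, then also $|\hat f_{U^*}-\hat f_{W^*}|>8\rho-2\rho$. So the ideal pair is accepted, and $N_{\widehat U}\ge N_{U^*}$.

Suppose that a homogeneous window $S$ contains a set $V\in\mathcal V$ with $N_V\ge K$, on which $f$ equals a constant $a_V$. Then
$$|\hat f_S-a_V|\le3\rho. \tag{6.1}$$
If the selected pair satisfied the second alternative in (U), then (6.1) would give $|\hat f_{\widehat U}-\hat f_{\widehat W}|\le6\rho$, contrary to acceptance. Hence the first alternative holds, and $|\tilde f-a|\le3\rho$.

The mean of a block in $A$ is now within $4\rho$ of $\tilde f$. The mean of any other block on which $f$ is constant is farther away. By (B), no block of the latter kind is selected, and at least $r+1$ of the $2r+1$ selected blocks lie in $A$. Their means belong to $[a-\rho_B,a+\rho_B]$, and so does the median. ∎

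### 6.2. Proof of Proposition 4.1

We use three facts about polynomials of bounded degree on $[-T,T]$. Each follows from scaling and compactness.

* $\max|F'|\le CT^{-1}\max|F|$.
* $\max|F|\le C\max_J|F|$ for every subinterval $J$ of length at least $cT$.
* $\max|F_1F_2|\ge c\max|F_1|\max|F_2|$.

Also, differences of order $k+1$ vanish on a polynomial $D$ of degree at most $k$. If $D(0)=1$, this gives
$$\max_{1\le j\le k+1}|D(ju)|\ge2^{-k-1}\qquad\text{for every real }u. \tag{6.2}$$

**LEMMA 6.1.** *Let $\kappa>0$ be small enough in terms of $k$ and $\eta$, and put $T=\kappa^{-13-\eta}$. Let $\varphi$ and $D$ be polynomials of degree at most $k$ with*
$$\varphi(0)=\varphi'(0)=0,\qquad \max_{[-T,T]}|\varphi''|=1,\qquad D(0)=1 .$$
*Then every lattice $\Lambda\subset\mathbb R^2$ of covolume one contains a point $(u,v)\ne0$ with*
$$|u|\le T,\qquad |D(u)|\ge c,\qquad |v-\varphi(u)|\le C\kappa|D(u)| .$$

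**PROOF.** Let $\Delta=\max_{[-T,T]}|D|\ge1$. The polynomials $u/T$, $\varphi''$ and $D/\Delta$ all have maximum modulus one. By the facts above, their product is bounded away from zero on an interval $I\subset[-T,T]$ of length $c_0T$, where $c_0=c_0(k)>0$. We may therefore assume that
$$|u|\ge c_0T,\qquad|\varphi''(u)|\ge c_0,\qquad|D(u)|\ge c_0\Delta\qquad(u\in I).$$
Let $u_1$ be the midpoint of $I$, and let $I'$ be the middle half of $I$.

By (M), there is a primitive vector $w=(w_1,w_2)\in\Lambda$ with
$$0\le w_1\le\kappa^2,\qquad|w_2-\varphi'(u_1)w_1|\le\kappa^{-2}.$$
Each line $w_1v-w_2u=j$, $j\in\mathbb Z$, meets $\Lambda$ in a coset of $\mathbb Zw$. Define
$$F(u)=w_1\varphi(u)-w_2u,$$
so that $|F'(u_1)|\le\kappa^{-2}$.

Suppose that $u^*\in I'$ and $F(u^*)\in\mathbb Z$. Then $(u,v)=(u^*,\varphi(u^*))+\vartheta w$ belongs to $\Lambda$ for some $|\vartheta|\le1$. Taylor's formula gives
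$$u\in I,\qquad|v-\varphi(u)|\le|F'(u^*)|+w_1^2. \tag{6.3}$$
This point is nonzero because $0\notin I$. Put $C_1=8/c_0^2$. There are four cases.

*Case 1: $|w_2|\le\kappa$.* The points $jw$, $1\le j\le k+1$, satisfy $|v-\varphi(u)|\le C\kappa$. By (6.2), one of them has the required properties.

*Case 2: $w_1T\ge C_1\kappa^{-2}$.* Since $|F''|\ge c_0w_1$ on $I$, the derivative $F'$ has a zero $u_2$ with
$$|u_2-u_1|\le\kappa^{-2}/(c_0w_1)\le c_0T/8 .$$
Let $d=(2/(c_0w_1))^{1/2}$. Then $d\le C\kappa\sqrt T\le c_0T/8$, and $|F(u_2+d)-F(u_2)|\ge1$. So $F$ takes an integer value at some $u^*\in[u_2,u_2+d]\subset I'$. At this point,
$$|F'(u^*)|\le w_1d\le C\sqrt{w_1}\le C\kappa .$$
Now apply (6.3).

In the remaining cases,
$$w_1\le C\kappa^{-2}/T,\qquad\kappa<|w_2|\le C\kappa^{-2},\qquad\max_{[-T,T]}|F'|\le C\kappa^{-2}. \tag{6.4}$$
The last two upper bounds follow from $|F''|\le w_1$ and $F'(0)=-w_2$.

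*Case 3: (6.4) holds and $\Delta\ge\kappa^{-3}$.* Suppose that $F$ takes no integer value on $I'$. Then $|F-F(u_1)|<1$ on $I'$, and the polynomial facts give $|w_2|=|F'(0)|\le C/T$. This contradicts $|w_2|>\kappa$. Hence (6.3) provides a point with
$$|v-\varphi(u)|\le C\kappa^{-2}\le C\kappa\Delta\le C\kappa|D(u)| .$$

*Case 4: (6.4) holds and $\Delta<\kappa^{-3}$.* Put
$$\zeta=\eta/9,\qquad X=|w_2|/\kappa,\qquad R=X^{2+\zeta}/|w_2|=|w_2|\kappa^{-2}X^\zeta .$$
Then $1<X\le C\kappa^{-3}$ and $R\ge1$. By (6.4),
$$\frac{R^3}T\le C\kappa,\qquad\frac{w_1R^3}{|w_2|}=w_1w_2^2\kappa^{-6}X^{3\zeta}\le\frac{C\kappa^{-12-\eta}}T=C\kappa. \tag{6.5}$$

The line $w_1v-w_2u=-1$ contains a lattice point $(1/w_2,0)+\theta w$ with real $\theta$. Consequently,
$$(u,v)=(m/w_2,0)+(m\theta+j)w\in\Lambda\qquad\text{for all }m,j\in\mathbb Z .$$
By (S), we can choose $1\le m\le X^{2+\zeta}$ and $j$ such that
$$\Big|m\theta+j-\frac{\varphi''(0)}{2w_2^3}\,m^2\Big|\le\frac CX .$$
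The resulting point is nonzero because $m\neq0$. With $u_0=m/w_2$, we have
$$|u_0|\le R,\qquad |v-\varphi''(0)u_0^2/2|\le C\kappa .$$
In particular $|v|\le CR^2$. By (6.5),
$$|u-u_0|=w_1|v|/|w_2|\le C\kappa/R,$$
so $|u|\le2R\le T$. We have $|\varphi'|\le2R$ on $[-2R,2R]$ and $|\varphi'''|\le C/T$. Therefore
$$|\varphi(u)-\varphi''(0)u_0^2/2|\le2R|u-u_0|+CR^3/T\le C\kappa,$$
and so $|v-\varphi(u)|\le C\kappa$. Finally,
$$|D(u)-1|\le C\Delta R/T\le C\kappa^{-3}T^{-2/3}\le1/2 .$$
This proves the lemma. ∎

We turn to the proposition. We may assume that $\lambda=\max_{[-h,h]}|G''|$. Put $T=h\lambda^{1/3}$ and $z=G'(0)$, and choose $T_0\ge1$ so that the lemma applies whenever $T>T_0$.

Suppose that $T\le T_0$. Dirichlet's theorem gives an integer $1\le q\le h/(k+1)$ with $\|qz\|\le(k+1)/h$. For $1\le j\le k+1$,
$$\|G(jq)\|\le(k+1)^2/h+\lambda h^2\le C/h .$$
The assertion follows from (6.2).

Suppose that $T>T_0$. Change coordinates by
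$$u=\lambda^{1/3}s,\qquad v=\lambda^{-1/3}(y-zs).$$
This maps $\mathbb Z^2$ to a lattice of covolume one, and the graph of $G$ to a graph as in the lemma. We obtain $(s,y)\in\mathbb Z^2\setminus\{0\}$ with $|s|\le h$, $|D(s)|\ge c$ and
$$|y-G(s)|\le C\lambda^{1/3}\kappa|D(s)| .$$
Here
$$\lambda^{1/3}\kappa=h^{-1}T^{1-1/(13+\eta)}\le h^{-1}(\lambda h^3)^{4/13+\eta}.$$
If $s\ne0$, we are done. If $s=0$, then $1\le|y|\le C\lambda^{1/3}\kappa$. In that case, after increasing $C$, the assertion holds for the integer in $\{1,\dots,k+1\}$ given by (6.2). ∎

### 6.3. Proof of Theorem 4.1

Throughout, $n$ is large, and all bounds are uniform under (4.1). The definitions give
$$n^{-1}\le H^\gamma=o(\tau),\quad\tau=o(\psi),\quad\psi=o(H_0^2),\quad K=o(nH_0^2),\quad K\le nH^3. \tag{6.6}$$
We first pass from one grid point to many.

**LEMMA 6.2.** *Let $G$ and $D$ have degree at most $k$, with $G(0)=0$ and $D(0)=1$. Suppose that the coefficients of $G$ are bounded by a fixed constant. Then $Q_H$ contains at least $2K$ grid points with*
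$$|D(x_1)|\ge c,\qquad|x_2-G(x_1)|\le\tau|D(x_1)| .$$

**PROOF.** Choose a constant $c_1\in(0,1]$ such that $|G|\le H/2$ on $[-c_1H,c_1H]$. For each prime $q\le K\log^3n$, apply Proposition 4.1 to the polynomials $G(q\delta s)/\delta$ and $D(q\delta s)$. Use $\eta/4$ in place of $\eta$, and take
$$h=c_1H/(q\delta)\ge cn^{1/18}/\log^3n,\qquad\lambda=Cq^2\delta .$$
Set $x_1=q\delta s$, and let $x_2$ be a multiple of $\delta$ nearest to $G(x_1)$. Then $x\in Q_H$, $|D(x_1)|\ge c$ and
$$\frac{|x_2-G(x_1)|}{|D(x_1)|}\le\frac{Cq}{nH}\Big(1+\frac{nH^3}q\Big)^{4/13+\eta/4}.$$
The right side increases with $q$. Since $K\le nH^3$, it is at most
$$Cn^{\eta/4}(\log n)^3(K/n)^{9/13}H^{-1/13}=Cn^{\eta/4}(\log n)^3H^\gamma\le\tau .$$

The nonzero integer $x_1/\delta$ is divisible by $q$ and has at most $\log_2n$ prime factors. There are at least $cK\log^2n$ admissible primes. They therefore produce at least $2K$ distinct points. ∎

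We apply Theorem 3.1 to the design in $Q_\varepsilon$. Its conditions are checked in the rotated coordinates in which $f=a$ below the graph of $g$. The construction in Section 4.1 is invariant under this rotation.

*Contrast and blocks.* Since $\#\mathcal V\le n^C$ and $\alpha\ge1/n$, we have $t\le C\sqrt{\log n}$. This gives the contrast condition.

Because $|g'|\le2$, the edge meets at most four blocks in each column, and so at most $544$ in all. The rectangle $|x_1|\le\varepsilon/4$, $-\varepsilon\le x_2\le-\varepsilon/2$ lies strictly below the edge and contains $34^2>2r+1$ blocks. Thus (B) holds. We may take $N_B\ge n\varepsilon^2/136^2\ge K$, which gives the stated error bound.

*Window sizes.* For $p\in\mathcal P$, let $e_p=\nabla p(0)/|\nabla p(0)|$. On $Q_H$,
$$|p(x)-p(0)-\nabla p(0)\cdot x|\le(k+1)^2(P+3)\max(x_1^2,x_2^2).$$
For any fixed $c_2>0$ and large $n$, this and (6.6) imply
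$$\{x\in Q_H:e_p\cdot x\ge c_2|x|\}\subseteq U_p, \tag{6.7}$$
$$\{x:H/2\le|x|\le H,\ e_p\cdot x\le-c_2|x|\}\subseteq W_p, \tag{6.8}$$
$$\{x\in Q_{H_1}:e_p\cdot x\ge0\}\subseteq U_p. \tag{6.9}$$
A sector with vertex $0$ and fixed opening contains at least $cnH_0^2\ge K$ grid points of $Q_{H_0}$. The same holds for the annulus in (6.8). Hence $U_p\cap Q_{H_0}$ and $W_p$ each have at least $cnH_0^2$ points.

By symmetry, a wedge $U_{\ell,e}$ contains at least half the points of $Q_\ell$, and hence at least $K$. It has at most $Cn\psi=o(nH_0^2)$ points.

It remains to verify (U).

*Condition (U) in case (a).* The ideal pair will be the square or a curved pair. Wedges have fewer points and need not be considered.

If $g(0)>3H_0$, then $(Q_{H_0},\varnothing)$ is ideal, and the first alternative in (U) follows from (6.7).

Otherwise, let $G_1$ be the Taylor polynomial of $g$ of degree $k$ at zero. Round the coefficients of $G_1(x_1)-x_2$ to $n^{-1}\mathbb Z$ to obtain $p^*\in\mathcal P$. On $Q_H$,
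$$|p^*(x)-(g(x_1)-x_2)|\le CH^\gamma<\tau .$$
Hence $(U^*,W^*)=(U_{p^*},W_{p^*})$ is ideal. The square meets $U^*$ in at least $K$ points.

Now fix $p\in\mathcal P$. If the angle between $e_p$ and $-e_{p^*}$ is at least $15^\circ$, then by (6.7) the set $U_p\cap U^*$ contains the part of $Q_H$ in a sector of fixed opening. The first alternative follows.

Assume that this angle is less than $15^\circ$. Applying (6.7) and (6.8) to a sector around $e_p$ gives
$$N_{U_p\cap W^*}\ge K. \tag{6.10}$$
Since $\arctan2<64^\circ$, the vector $e_p$ is within $80^\circ$ of $(0,1)$. Thus $1/20\le\partial p/\partial x_2\le C$ on a fixed neighbourhood of the origin. As $p(0)\to0$, the implicit function theorem represents the zero set of $p$ near the origin as a graph $x_2=g_p(x_1)$ over a fixed interval. The derivatives of $g_p$ up to order $k+1$ are bounded by $C$, and $g_p(0)\le-c\psi$.

Let $G_2$ be the Taylor polynomial of $g_p$ of degree $k$ at zero. Its error on $[-H,H]$ is at most $CH^{k+1}=o(\tau)$. For $x\in Q_H$ we therefore have
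$$\begin{aligned}
x_2\le G_1(x_1)-C\tau&\ \Rightarrow\ x\in U^*,&\qquad x_2\ge G_1(x_1)+C\tau&\ \Rightarrow\ x\in W^*,\\
x_2\ge G_2(x_1)+C\tau&\ \Rightarrow\ x\in U_p,&x_2\le G_2(x_1)-C\tau&\ \Rightarrow\ x\in W_p.
\end{aligned} \tag{6.11}$$

Put $d_1=G_1(0)$ and $d_2=-G_2(0)$. Both are at least $c\psi$. Define
$$G=\frac{d_2G_1+d_1G_2}{d_1+d_2},\qquad D=\frac{G_1-G_2}{d_1+d_2}.$$
These polynomials satisfy the assumptions of Lemma 6.2, and
$$G_1=G+d_1D,\qquad G_2=G-d_2D .$$
Consider any of the $2K$ points given by that lemma. Both $G_1(x_1)-x_2$ and $x_2-G_2(x_1)$ have the sign of $D(x_1)$. Their absolute values are at least $(\min(d_1,d_2)-\tau)|D(x_1)|\ge c\psi$.

Since $\tau=o(\psi)$, (6.11) places the point in $U_p\cap U^*$ if $D(x_1)>0$, and in $W_p\cap W^*$ if $D(x_1)<0$. One of these two sets therefore has at least $K$ points. Together with (6.10), this proves (U).

*Condition (U) in case (b).* Let $\ell$ be the largest number $2^j\delta$ not exceeding $\min\{H_1,(K/n)^{1/(\beta+1)}\}$. Since $\beta>1$ and $H_1\ge c(K/n)^{9/26}$, we have $\ell\ge\sqrt{6K/n}$. Put $d=3K/(n\ell)\le\ell/2$ and $z=g'(0)$. Choose an admissible $e$ within $1/n$ of $(z,-1)/\sqrt{1+z^2}$, and let $U^*=U_{\ell,e}$.

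For $x\in U^*$,
$$x_2\le zx_1+5d,\qquad g(x_1)\ge g(0)+zx_1-P'\ell^\beta .$$
If the constant in $\psi'$ is large enough, then $5d+P'\ell^\beta<\psi'$. Hence $(U^*,\varnothing)$ is ideal.

Let $e^\perp$ be a unit vector orthogonal to $e$. The rectangle $|e\cdot x|\le d$, $|e^\perp\cdot x|\le\ell/2$ lies in $U^*$ and has area $6K\delta^2$. By (M), it contains $K$ pairs $\pm x$ of grid points.

A wedge of smaller scale has at most $(\ell/\delta+1)^2<N_{Q_\ell}/2\le N_{U^*}$ points and need not be considered. The first window of every other pair contains a closed half of $Q_\ell$ bounded by a line through the origin. For $U_p$ this follows from (6.9). Such a half contains a member of each pair $\pm x$, so the first alternative in (U) holds. ∎

### 6.4. Proof of Theorem 4.2

Fix a smooth function $\chi$ with $0\le\chi\le1$ and $\chi(0)=1$ that vanishes outside $(-1,1)$. Here and in Section 6.5 we construct edges $g_1\le g_0$ and take
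$$f_j(x)=b\,\mathbf 1\big(x\in Q_\varepsilon,\ x_2>g_j(x_1)\big).$$
These images are twins if the origin is the only grid point with $g_1(x_1)<x_2\le g_0(x_1)$. Class membership of $f_1$ is read after a rotation by $180^\circ$.

Let $\theta\in(0,1]$ be a small constant, and put $q=\lfloor\sqrt{n\psi/\theta}\rfloor+1$. For $n^{-1}\le\psi\le cn^{-2/3}$ with $c$ small enough,
$$\psi<\theta q^2\delta^2,\qquad q\le2\sqrt{n\psi/\theta},\qquad\psi\le\delta/(4q).$$
Define $\ell>0$ by $\theta\ell^2=\delta/(2q)$, and set
$$g_1(x_1)=x_1/q+\theta x_1^2-\psi,\qquad g_0(x_1)=g_1(x_1)+\theta\ell^2\chi(x_1/\ell).$$
For small $\theta$ and large $n$, we have $g_1\in\Sigma(\gamma,P)$ and $g_0\in\Sigma(2,P)$. Moreover,
$$g_1(0)=-\psi,\qquad g_0(0)\ge\frac{\delta}{4q}\ge\frac{\sqrt\theta}{8n\sqrt\psi}.$$

A grid point with $g_1(x_1)<x_2\le g_0(x_1)$ has $|x_1|<\ell$, and hence
$$-\delta/q<\theta x_1^2-\psi<x_2-x_1/q<2\theta\ell^2=\delta/q .$$
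But $x_2-x_1/q$ is a multiple of $\delta/q$, so it is zero. Then $x_1\in q\delta\mathbb Z$ and $\theta x_1^2<\psi<\theta q^2\delta^2$. Thus $x=0$. ∎

### 6.5. Proof of Theorem 4.3

For part (a), write $L=L(m)$ and $\mu=L/m\le1/2$. The choice $\theta_2=0$, $\theta_1=1/(m+1)$ shows that $L\ge1/2$. With a large constant $C_2$, put
$$h_0=\big(C_2Ln^{(\gamma-1)/2}\big)^{1/(\gamma+1)},\qquad B=\lceil2h_0/m\rceil,\qquad h=Bm/2,\qquad d=\frac\mu{4B}=\frac L{8h}.$$
Since $\gamma>2$, we have $(\gamma-1)/(2\gamma+2)>1/6$. If $m\le n^c$ with $c$ small enough, it follows that
$$B^{-3}=o(\delta),\qquad m^3/B=o(\mu),\qquad h_0\le h\le2h_0,\qquad h\delta\to0 .$$

Let $\Psi(y)=\theta_2y^2+\theta_1y$ attain the maximum defining $L$. By adding integers to the coefficients, we may assume that $0\le\theta_2<1$ and $B\le\theta_1<B+1$. An approximate inverse of $\Psi$ is
$$G(s)=s/\theta_1-\theta_2s^2/\theta_1^3 .$$
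Indeed, for $|s|\le h$ we have $|G(s)|\le m/2+o(1)$ and
$$|\Psi(G(s))-s|=\theta_2\big|G(s)^2-(s/\theta_1)^2\big|\le m^3/B .$$

Suppose that integers $s,y$ satisfy $|s|\le h$ and $|y-G(s)|\le d$. Then $|y|\le m$ and
$$|\Psi(y)-s|\le(B+1+2m)d+m^3/B<\mu .$$
The choice of $\Psi$ forces $y=0$, and then $s=0$. Consequently, the edges
$$g_j(x_1)=\delta G(x_1/\delta)+(-1)^j\,\delta d\,\chi\big(x_1/(h\delta)\big),\qquad j=0,1,$$
define twins.

The first term of $g_j$ is a quadratic whose first two derivatives tend to zero uniformly on $[-\varepsilon,\varepsilon]$. The height of the bump satisfies $\delta d\le(h\delta)^\gamma/C_2$. Hence both edges belong to $\Sigma(\gamma,P)$ if $C_2$ is large. Finally, $|g_j(0)|=\delta d\ge c(L/n)^{\gamma/(\gamma+1)}$. This proves (a).

Part (b) uses the classical sparsity of squares modulo a product of many primes.

**LEMMA 6.3.** *For every large integer $\omega$ there is an integer $2\le m\le\omega^{2\omega}$ with $L(m)\ge2^{\omega-5}/\omega$.*

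**PROOF.** Let $q$ be a product of $\omega$ distinct primes from $(4\omega,\omega^2]$. Define
$$c_p=\Big\lceil\frac p{4\omega}\Big\rceil,\qquad u=\sum_{p\mid q}c_p\frac qp,\qquad m=\Big\lceil\frac q{8\omega}\Big\rceil .$$
Then $1/(4\omega)\le c_p/p\le1/(2\omega)$, and $u$ is coprime to $q$.

If $y(y-u)\equiv0\pmod q$, then $y/q\equiv\sum_{p\in S}c_p/p\pmod1$ for some set $S$ of prime factors of $q$. Thus either $q\mid y$ or $\|y/q\|\ge1/(4\omega)$. Neither is possible for $0<|y|\le m$.

Choose a unit $v$ modulo $q$ uniformly at random, and fix an integer $j\ne0$. If $vy(y-u)\equiv j\pmod q$ is solvable, then $u^2+4jv^{-1}$ is a square modulo each $p\mid q$. For $p\nmid j$, this residue is uniform on the $p-1$ classes other than $u^2$. Exactly half of those classes are squares, counting zero. By independence over the primes, the probability of solvability is at most $2^{-\omega}\sum_{d\mid\gcd(j,q)}1$.

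Let $R=2^{\omega-2}$. The sum of these probabilities over $0<|j|\le R$ is at most
$$2^{1-\omega}R\prod_{p\mid q}(1+1/p)\le e^{1/4}/2<1 .$$
So for some $v$ we have $\|vy(y-u)/q\|>R/q$ for all $0<|y|\le m$. Therefore $L(m)\ge mR/q\ge2^{\omega-5}/\omega$. ∎

Take $\omega=\lfloor c\log n/(2\log\log n)\rfloor$, with $c$ from part (a). Then $m\le n^c$, and (a) gives (b) after decreasing $c$. ∎
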